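# FACE: A Sharp Threshold for the Value of Verified Features in Dynamic Pricing with Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers who personalize prices can check some buyer features and must take others on the buyer's word. For this setting, with an unknown noise distribution of smoothness order $m\ge3$, Zou, Li and Zheng (2026) prove regret $\widetilde O(T^{(2m+3)/(4m+1)})$, in which verified features improve a multiplicative factor. We show that verified features change the horizon exponent, and that the effect is not monotone. We study their model with one verified and one reportable feature, both continuously distributed, and noise with an increasing hazard rate. Let $V$ be the range of valuations explained by the verified feature, and let $D$ be the amount by which the highest buyer understates her mean valuation. Up to a logarithmic factor, the local minimax regret is $T^{(2m+1)/(4m+1)}$ when $V<D$ and $T^{3/(2m+3)}$ when $V>D$. If both features are verified, it is $\sqrt T$ on the same markets. Manipulation therefore makes learning polynomially harder on one side of the threshold and polynomially easier on the other.

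## 1. Introduction

A lender can check an applicant's repayment record but may have to rely on her statement of income. Zou, Li and Zheng (2026) introduced this distinction between verified and reportable features into contextual dynamic pricing. Their SALE policy uses verified features to narrow its exploration intervals, and it corrects manipulated reports when it exploits. The narrower intervals enter its regret bound through a bounded factor. They give no lower bound, so it remains open how much verified information can be worth.

We answer this question for markets with two features. The rates below hold in a neighborhood of every smooth market satisfying the conditions of Section 4.1.

| Setting | Regret exponent | $m=3$ |
|---|---|---|
| Guarantee of SALE | $(2m+3)/(4m+1)$ | $9/13$ |
| Minimax, $V<D$ | $(2m+1)/(4m+1)$ | $7/13$ |
| Minimax, $V>D$ | $3/(2m+3)$ | $1/3$ |
| Minimax, both features verified | $1/2$ | $1/2$ |

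The threshold has a geometric explanation. A buyer shades her report in proportion to the slope of the optimal pricing function. The upper frontier of the observed reports therefore reveals that slope, over an interval whose length depends on the verified feature. If the interval is long enough, the seller can use purchases to recover the rest of the pricing rule without price experiments. Otherwise, a change in demand can be concealed by a change in manipulation.

### 1.1 Main Contributions

First, we prove a lower bound of order $T^{(2m+1)/(4m+1)}$ for $V<D$. It holds for all policies, including those that elicit truthful reports, and the hard markets satisfy the assumptions of Zou et al. Their exponent thus cannot be lowered by more than $2/(4m+1)$ in general, even with nearly uniform i.i.d. features. The proof builds a chain of perturbations of the noise distribution, each hiding the previous one.

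Second, we develop the Frontier-Anchored Candidate Elimination (FACE) policy. For $V>D$, its regret is $O(T^{3/(2m+3)}\log T)$. It obtains this rate without returning buyers or randomized prices.

Third, we give matching bounds in all three regimes. They locate the threshold exactly and show that verifying the last feature can increase regret by a power of $T$.

### 1.2 Related Work

**Pricing with Strategic Buyers.** The reporting model is due to Liu et al. (2025), who assume a known noise distribution. Zou et al. (2026) add unknown noise and verified features. We use their model and their corrected pricing rule.

**Pricing with Unknown Noise.** For truthful buyers, Fan, Guo and Yu (2024) separate exploration from exploitation. In our notation, Fan et al. (2026) establish the minimax exponent $(2m+1)/(4m+1)$ for arbitrary contexts, using finitely supported contexts in the lower bound. With diverse features, Chai et al. (2026) obtain $\sqrt T$ for an unknown linear valuation function and $T^{3/(2m+3)}$ for a known one. Each of our exponents has therefore appeared for truthful buyers, and our fully verified benchmark is a local version of the result of Chai et al. What is new is that manipulation can either cancel the benefit of diverse features or remove the cost of an unknown valuation function, depending on the sign of $V-D$.

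**Related Techniques.** We borrow stagewise greedy pricing from Chai et al. (2026), uninformative prices from Broder and Rusmevichientong (2012), and frontier estimation from the literature surveyed by Korostelev and Tsybakov (1993). The lower bounds use Assouad's method (Tsybakov, 2009).

### 1.3 Organization and notation

Section 2 gives the model, Section 3 the policy, and Section 4 the guarantees. Section 5 gives an example and Section 6 concludes. Proofs are in the Supplementary Material.

The space $C^{j,1}$ consists of functions whose $j$th derivative is Lipschitz. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed model, but not on the horizon, the episode, or the neighborhood radius $\eta$. The norm $\|\cdot\|$ is the $L^2$ norm under the true law of the observed buyer profile in a personalized period, as defined below.

## 2. Problem Setting

The buyer in period $t\le T$ has a verified feature $x_{t,\mathrm V}$ and a true reportable feature $x^0_{t,\mathrm R}$. These pairs are i.i.d. with an unknown density $\mu$ on $[-1,1]^2$ satisfying $1/8\le\mu\le1/2$. Her valuation is
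$$v_t=u_t+z_t,\qquad u_t=\alpha+\beta_{\mathrm V}x_{t,\mathrm V}+\beta_{\mathrm R}x^0_{t,\mathrm R},\qquad \beta_{\mathrm V},\beta_{\mathrm R}>0 .$$
The noise is i.i.d. and independent of the features, with mean zero, cdf $F$, and support $(-\delta_z,\delta_z)$. A *market* is a triple $M=(\theta,F,\mu)$ with $\theta=(\beta_{\mathrm V},\beta_{\mathrm R},\alpha)$.

The seller posts $p_t\in[0,B]$ and observes $y_t=\mathbb I\{p_t\le v_t\}$. Let $g(u)$ maximize $p\{1-F(p-u)\}$ over $[0,B]$, and let $\phi(z)=z-\{1-F(z)\}/F'(z)$. Regret is the expected revenue lost over $T$ periods relative to posting $g(u_t)$.

### 2.1 Feature Manipulation and the Report Frontier

After seeing $x_{t,\mathrm V}$, the seller announces one of two modes. In a *blind* period, the price does not depend on the report, and the buyer reports truthfully. In a *personalized* period, the price may depend on the report, and the buyer submits
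$$x_{t,\mathrm R}\in\arg\min_{r\in\mathbb R}\Big\{g(\alpha+\beta_{\mathrm V}x_{t,\mathrm V}+\beta_{\mathrm R}r)+\frac a2(r-x^0_{t,\mathrm R})^2\Big\}.\tag{1}$$
The cost $a>0$ is known. These modes correspond to the exploration and exploitation phases of SALE. Under *full verification*, the seller instead sees both true features before pricing.

It is convenient to normalize the valuation index. Put
$$\lambda=\beta_{\mathrm V}+\beta_{\mathrm R},\quad w=\beta_{\mathrm R}/\lambda,\quad \kappa=w^2/a,\quad G(r)=g(\alpha+\lambda r),\quad S(z)=1-F(z-\alpha).$$
An observed profile $x=(x_{\mathrm V},x_{\mathrm R})$ has *reported index* $s(x)=(1-w)x_{\mathrm V}+wx_{\mathrm R}$. Write $\psi(r)=r+\kappa G'(r)$. Under the conditions of Section 4.1, the first-order condition of (1) gives the buyer's *true index* and true reportable feature as
$$\xi_M(x)=\psi(s(x)),\qquad d_M(x)=x_{\mathrm R}+(w/a)G'(s(x)).$$
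Her optimal price and purchase probability are
$$\pi_M(x)=G(\xi_M(x)),\qquad q_M(x,p)=S(p-\lambda\xi_M(x)).$$
Full verification corresponds to $a=\infty$.

Buyers with $x^0_{\mathrm R}=1$ report on the *frontier* $x_{\mathrm R}=b_M(x_{\mathrm V})$, defined by $d_M=1$. Their true indices fill $[2w-1,1]$. The largest reported index is $\bar s=\psi^{-1}(1)$. Define
$$V=2\beta_{\mathrm V},\qquad D=\lambda(1-\bar s),\qquad\text{so that}\qquad V>D\iff 2w-1<\bar s.\tag{2}$$

## 3. FACE Policy

FACE takes as input the horizon and a neighborhood $\mathcal M_\eta$ of a reference market, whose quantities carry the superscript $\circ$. From now on, $V$ and $D$ refer to that market. Corollary 1 removes the need to know it. When $V>D$, fix
$$2w^\circ-1<\xi_-<\xi_0<\xi_+<\bar s^\circ,\qquad \Omega^+=\{x:\xi^\circ(x)\ge\xi_-\}.$$
Episode $k$ uses the block length $n_k=2^k\lceil c_4\log T\rceil$ and the resolutions
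$$h_0=2^{-k/2},\quad h_1=2^{-\frac{k(m-1)}{2m-1}},\quad h_2=2^{-\frac{k(m+1)}{2m+3}},\quad h_3=c_0\,2^{-\frac{km}{4m+1}}.$$
Here $c_0$ is a small constant, and $c_1,\dots,c_4$ are large constants fixed in that order.

**Algorithm 1 (FACE).** Set $\widehat\pi_0=\pi^\circ$. In episode $k=1,2,\dots$, start with all of $\mathcal M_\eta$ as candidates and write $\bar\pi=\widehat\pi_{k-1}$. Each of Steps 1–4 that applies uses a fresh block of $n_k$ personalized periods.

1. *Demand step.* Post $\bar\pi(x)$. Screen with keys $(w,\lambda,S,G')$, resolution $h_1$, tolerance $c_1h_1$, response $y$, and predictor $q_M(x,\bar\pi(x))$.
2. *Frontier step, if $V>D$.* Post $\bar\pi(x)$. Keep $M$ if all reports lie on or below the graph of $b_M$, and every point of that graph is within $h_0$ of a report.
3. *Top step, if $V>D$.* Post $\bar\pi(x)$. Screen with keys $(w,\lambda,S)$, resolution $h_2$, and tolerance $c_2h_2$. Use the response and predictor of Step 1, multiplied by $\mathbb I_{\Omega^+}(x)$.
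4. *Slope step, if $V\le D$.* Post $\bar\pi(x)+\zeta h_3$ for a fair random sign $\zeta$. Screen with keys $(S,S')$, resolution $h_3$, tolerance $c_3h_3^2$, response $\zeta y$, and predictor $\frac12\{q_M(x,\bar\pi+h_3)-q_M(x,\bar\pi-h_3)\}$.
5. Set $\widehat\pi_k=\pi_M$ for any surviving $M$. If none survives, keep $\bar\pi$.

### 3.1 Screening the Candidates

To *screen* at resolution $h$ and tolerance $\epsilon$, split the current candidates into as few cells as possible so that each key varies by at most $h$ within a cell. Functions are compared in supremum norm, with $G'$ restricted to the interval $I$ of Assumption 3 and $S,S'$ to the interval $\mathcal Z$ of Appendix A.1. Choose one representative per cell before observing the block. Keep the cells whose representative has mean squared prediction error within $46\epsilon^2$ of the smallest.

### 3.2 Full Verification

Under full verification, FACE first posts uniform prices on $[0,B]$ for $\lceil c_4\sqrt T\log T\rceil$ periods and regresses $By$ on the features and an intercept. It permanently discards markets whose $\theta$ is farther than $T^{-1/4}$ from the estimate. Each episode then consists of Step 3, without the indicator, and Step 5.

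## 4. Regret Analysis

### 4.1 Regularity Conditions

Let $I_g=[\delta_z,B-\delta_z]$. Fix an integer $m\ge3$ and a constant $\Lambda$.

**Assumption 1.** On its support, $F$ has a positive density, $\|F\|_{C^{m,1}}\le\Lambda$, and $\phi'\ge1/2$. Also, $g(u)-u\in(-\delta_z,\delta_z)$ for $u\in I_g$.

This condition is imposed on every market. The next two concern the reference market.

**Assumption 2.** $\|F^\circ\|_{C^{m,1}}<\Lambda$, and the hazard rate of $F^\circ$ has a positive derivative, that is, $(\phi^\circ)'>1$.

**Assumption 3.** There is a compact interval $I$ with $\alpha^\circ+\lambda^\circ I\subset\operatorname{int}I_g$ whose interior contains $[-1-\sqrt{2\kappa^\circ B},\,1+\sqrt{2\kappa^\circ B}]$. On $I$, $(\psi^\circ)'>0$ and $\kappa^\circ(G^\circ)'\le1/m$.

Assumption 3 says that manipulation is moderate. It holds for all large $a$ whenever $\alpha^\circ\pm\lambda^\circ\in\operatorname{int}I_g$.

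Let $\mathcal M_\eta$ contain the markets satisfying Assumption 1 with $|\theta-\theta^\circ|\le\eta$ and $\|F-F^\circ\|_{C^3}\le\eta$. Throughout, Assumptions 1–3 hold and $\eta>0$ is a sufficiently small constant, independent of $T$. These markets satisfy Assumptions 1–5 of Zou et al. (2026).

### 4.2 Estimation Guarantees

The first result shows that, above the threshold, the frontier and the demand at optimal prices determine the pricing rule.

**Theorem 1.** Suppose $V>D$. Let $M\in\mathcal M_\eta$ be the true market, and let $\widetilde M\in\mathcal M_\eta$ satisfy $\|b_{\widetilde M}-b_M\|_\infty\le h$, where $0<h\lesssim1$. Put $\Delta_0(x)=\log q_{\widetilde M}(x,\pi_M(x))-\log q_M(x,\pi_M(x))$. Then
$$\|\pi_{\widetilde M}-\pi_M\|\lesssim\big(h+\|\Delta_0\mathbb I_{\Omega^+}\|\big)^{m/(m+1)}+\|\Delta_0\|.$$

**Theorem 2.** For every $M\in\mathcal M_\eta$, with probability at least $1-1/T$, every completed episode satisfies
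$$\|\widehat\pi_k-\pi_M\|\lesssim\begin{cases}2^{-km/(2m+3)}&\text{if }V>D,\\ 2^{-km/(4m+1)}&\text{if }V\le D,\\ 2^{-km/(2m+3)}+T^{-1/4}&\text{under full verification.}\end{cases}$$

### 4.3 Threshold and Regret Guarantees

Let $\mathcal R_T$ be the minimax regret over $\mathcal M_\eta$, and let $\mathcal R_T^{\rm full}$ be the minimax regret under full verification.

**Theorem 3.** Suppose also that $F^\circ$ is infinitely differentiable inside its support and that its density vanishes at both endpoints. For all sufficiently large $T$:

1. If $V<D$, then $T^{\frac{2m+1}{4m+1}}\lesssim\mathcal R_T\lesssim T^{\frac{2m+1}{4m+1}}\log T$.
2. If $V>D$, then $T^{\frac3{2m+3}}\lesssim\mathcal R_T\lesssim T^{\frac3{2m+3}}\log T$.
3. In either case, $\sqrt T\lesssim\mathcal R_T^{\rm full}\lesssim\sqrt T\log T$.

FACE attains the upper bounds, which do not require the two additional conditions on $F^\circ$.

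The lower bound in Part 1 works as follows. No buyer reports an index above $\bar s$, so changing the optimal price there affects no report. It does change the purchases of buyers whose true index lies there. We cancel this effect by perturbing $G'$ at the indices those buyers report. The correction changes purchases farther down, but by a smaller amount, and we repeat it. The condition $V<D$ allows all of this to be done without moving the frontier.

Each blind period costs a constant in these markets. SALE's exploration schedule therefore makes its actual regret at least of order $T^{(2m+3)/(4m+1)}$.

**Corollary 1.** Let $\mathcal C$ be a set of pairs $(\theta,F)$, compact in $\mathbb R^3\times C^3$, each satisfying Assumptions 1–3 and $V>D$. A single policy has regret $O(T^{3/(2m+3)}\log T)$ on all markets with parameters in $\mathcal C$.

## 5. Example

Take the noise density proportional to $(1-z^2/64)^4$ on $(-8,8)$, with $B=140$ and $\alpha=70$, as in the first experiment of Zou et al. Set $\lambda=15$ and $m=4$. The logarithm of this density has a negative second derivative, so Assumptions 1 and 2 hold for large $\Lambda$. Assumption 3 holds with $I=[-2,2]$ for every $w$ once $a$ is large enough.

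As the reportable share $w$ increases, $\bar s$ decreases and $2w-1$ increases. By (2), there is a unique threshold $w^*\in(0,1)$, which solves
$$w^2G'(2w-1)=2a(1-w).$$
The minimax exponent is $3/11$ for $0<w<w^*$ and $9/17$ for $w^*<w<1$. Full verification gives $1/2$, while SALE's exponent is $11/17$ throughout.

## 6. Conclusion and Discussion

The value of a verified feature depends on whether its range exceeds the highest buyer's manipulation. Above this threshold, the seller learns faster from manipulated reports than she could from verified ones.

The result has several limits. The fast rate uses the known feasible set, a feature density bounded away from zero, and the model's premise that buyers know $g$. The slow rate uses the seller's uncertainty about the feature density. FACE searches over function classes and is not computationally efficient. We leave open the logarithmic gaps, the exact rate at $V=D$, and the form of the threshold with more features or dependent arrivals.

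---

# Supplementary Material

## A. Proofs of Estimation Guarantees

### A.1 Preliminaries

Write $L=\log S$ and $Z(\xi)=G(\xi)-\lambda\xi$. The optimal price is characterized by $L'(Z(\xi))=-1/G(\xi)$, and $G'=\lambda\{1-1/\phi'(Z-\alpha)\}$. The assumptions and the implicit function theorem give the following facts, uniformly over $\mathcal M_\eta$.

- On $I$, the functions $G$, $G'$, $-Z'$ and $\psi'$ are $\asymp1$. Also, $\|G\|_{C^{m-1,1}}\lesssim1$ and $\|G-G^\circ\|_{C^2}\lesssim\eta$.
- On a fixed compact neighborhood $\mathcal Z$ of $Z^\circ(I)$, the functions $S$, $1-S$ and $-S'$ are $\asymp1$, and $\|L\|_{C^{m,1}}\lesssim1$.

A buyer with true index $\xi$ minimizes $G(s)+(s-\xi)^2/(2\kappa)$. Since $0\le G\le B$, every minimizer is within $\sqrt{2\kappa B}$ of $\xi$, hence in $\operatorname{int}I$. The objective is strictly convex there, so her unique reported index is $\psi^{-1}(\xi)$.

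All reports lie in a fixed parallelogram, obtained by slightly enlarging the reference range of $s^\circ(x)$. On it, $\xi_M$, $d_M$ and $\pi_M$ are uniformly Lipschitz and within $O(\eta)$ of their reference values. Since $\partial d_M/\partial x_{\mathrm R}=\psi'\asymp1$, the frontier is Lipschitz and the reporting map is bi-Lipschitz. The pair $(x_{\mathrm V},\xi)$ has density $\asymp1$ on its support. For fixed $\xi$, the coordinate $x_{\mathrm V}$ ranges over an interval, called a *slice*, of length $\asymp1-|\xi|$.

Differentiating the first-order condition gives $L''(Z)Z'=G'/G^2$. Hence, for $p$ near $G(\xi)$,
$$\frac1p+L'(p-\lambda\xi)=-K\,\{p-G(\xi)\},\qquad K=\frac{\lambda}{G^2(\lambda-G')}+O(|p-G(\xi)|).\tag{A1}$$
Revenue is unimodal because $\phi$ is increasing. The loss from any $p\in[0,B]$ is therefore $\asymp\{p-G(\xi)\}^2$. In particular, a blind period has conditional regret $\gtrsim\operatorname{Var}(G(\xi)\mid x_{\mathrm V})\gtrsim1$.

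Now compare two markets $M$ and $\widetilde M$. Write $\delta G=\widetilde G-G$, and similarly for other quantities. Define
$$\Gamma(\xi)=\widetilde L(G(\xi)-\widetilde\lambda\xi)-L(Z(\xi)).$$
With $\xi=\xi_M(x)$ and $\widetilde\xi=\xi_{\widetilde M}(x)$, the mean value theorem gives
$$\Delta_0(x)=\Gamma(\xi)+A(x)(\widetilde\xi-\xi),\quad A\asymp1,\qquad \widetilde\xi-\xi=\kappa\,\delta G'(s(x))+O(|\delta w|).\tag{A2}$$
Applying (A1) to $\widetilde M$ at $p=G(\xi)$ gives $\widetilde L'(G-\widetilde\lambda\xi)=-1/G+\widetilde K\,\delta G$. Thus
$$\Gamma'=\frac{\delta\lambda}{G}-\widetilde K(\widetilde\lambda-G')\,\delta G=\frac{\delta\lambda}{G}-\Big\{\frac{\lambda}{G^2}+O(\eta)\Big\}\delta G.\tag{A3}$$

Suppose $\|\delta b\|_\infty\le h$. Then $|d_{\widetilde M}-d_M|\lesssim h$ on the frontier of $M$. Along this frontier, $s(x)$ sweeps the interval $E_M=\psi^{-1}([2w-1,1])$. Also, $d_{\widetilde M}\le1+O(h)$ below the frontier. Consequently,
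$$|\delta G'|\lesssim h+|\delta w|\ \text{ on }E_M,\qquad \widetilde\xi\le1+O(h)\ \text{ on the reports of }M.\tag{A4}$$

The following two lemmas are proved in Appendix C.

**Lemma 1.** Let $f=f_1+f_2$ on $[0,l]$, where $l\asymp1$, $\|f_1\|_{C^{m,1}}\lesssim1$ and $|f_2'|\le\tau$. If $\int_0^l zf^2\,dz\lesssim\varepsilon^2$ with $0<\varepsilon\lesssim1$, then $\int_0^l z(f')^2\,dz\lesssim\varepsilon^{2m/(m+1)}+\tau^2$.

**Lemma 2.** Consider screening with $N$ cells, $n$ observations, and tolerance $\epsilon$, where $n\epsilon^2\ge\log(2NT^2)$. Suppose the true market is a candidate and the predictors in each cell have $\|\cdot\|$-diameter at most $\epsilon$. With probability at least $1-T^{-2}$, the true market survives and every surviving predictor is within $15\epsilon$ of the true one.

### A.2 Proof of Theorem 1

Put $\varepsilon=h+\|\Delta_0\mathbb I_{\Omega^+}\|$ and $J=[\xi_0,\xi_+]$. For small $\eta$, every report with $\xi\ge\xi_0$ lies in $\Omega^+$ and has $s(x)\in E_M$. Moreover, $J\subset E_M$, because $\psi^{-1}(2w-1)<2w-1<\xi_0$ and $\xi_+<\bar s$.

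*Step 1: the reportable share.* On a slice, $s$, $\pi_M$ and $q_M(x,\pi_M)$ are constant, whereas
$$\widetilde s(x)=(\widetilde w/w)\,s-(\delta w/w)\,x_{\mathrm V}.$$
So $\Delta_0$ is monotone along the slice, with slope of magnitude $\asymp|\delta w|$. Slices over $J$ have length $\asymp1$. Integrating $\Delta_0^2$ over them gives $|\delta w|\lesssim\varepsilon$.

*Step 2: the scale and the price level.* By (A4), $|\delta G'|\lesssim\varepsilon$ on $E_M$. Then (A2) gives
$$\int_{\xi_0}^1(1-\xi)\Gamma^2\,d\xi\lesssim\varepsilon^2.\tag{A5}$$
On $J$ we have $\delta G=c+O(\varepsilon)$, where $c=\delta G(\xi_0)$. Integrating (A3) shows that, on $J$,
$$\Gamma(\xi)=\Gamma(\xi_0)+\delta\lambda\int_{\xi_0}^\xi\frac1{G^\circ}-c\lambda^\circ\int_{\xi_0}^\xi\frac1{(G^\circ)^2}+O\big(\varepsilon+\eta|\delta\lambda|+\eta|c|\big).$$
Since $G^\circ$ is strictly increasing, the constant function and the two integrals are linearly independent in $L^2(J)$. For small $\eta$, (A5) therefore yields
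$$|\Gamma(\xi_0)|+|\delta\lambda|+|\delta G(\xi_0)|\lesssim\varepsilon.\tag{A6}$$

*Step 3: high indices.* We have $\Gamma\circ Z^{-1}=\delta L+f_2$, where
$$f_2(z)=\widetilde L(z-\delta\lambda\,Z^{-1}(z))-\widetilde L(z),\qquad |f_2'|\lesssim|\delta\lambda|.$$
Also, $Z(\xi)-Z(1)\asymp1-\xi$. Lemma 1, (A5) and (A3) give
$$\int_{\xi_0}^1(1-\xi)(\delta G)^2\,d\xi\lesssim\varepsilon^{2m/(m+1)}+(\delta\lambda)^2.\tag{A7}$$

*Step 4: low indices.* For $s\in[-1,\xi_0]$, the point $\psi(s)$ stays away from $\pm1$, so its slice has length $\asymp1$. Let $\bar\Delta(\xi)$ be the average of $|\Delta_0|$ over the slice at $\xi$. By (A2),
$$|\delta G'(s)|\lesssim\bar\Delta(\psi(s))+|\Gamma(\psi(s))|+\varepsilon.$$
Integrate this inequality and (A3) over $[r,\xi_0]$. Use (A6), the inequality $\psi(r)>r$, and the bound $\int_{\xi_0}^{\psi(\xi_0)}|\Gamma|\lesssim\varepsilon$ from (A5). For $\Phi=|\delta G|+|\Gamma|$, the result is
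$$\Phi(r)\lesssim\varepsilon+\|\Delta_0\|+\int_r^{\xi_0}\Phi .$$
Gronwall's inequality gives $\Phi\lesssim\varepsilon+\|\Delta_0\|$ on $[-1,\xi_0]$.

*Step 5: prices.* By (A2),
$$|\pi_{\widetilde M}(x)-\pi_M(x)|\lesssim|\delta G(\xi)|+|\Gamma(\xi)|+|\Delta_0(x)|.$$
The density of $\xi$ is $\asymp1-|\xi|$. Step 4 and (A5)–(A7) complete the proof. $\square$

### A.3 Proof of Theorem 2

We use the following bound of Kolmogorov and Tikhomirov (1959). For $h\le1$, a bounded subset of $C^{j-1,1}$ on a compact interval splits into $\exp(O(h^{-1/j}))$ sets of supremum diameter at most $h$. The demand, top and slope steps therefore have $\log N$ of order at most
$$h_1^{-1/(m-1)}=2^kh_1^2,\qquad h_2^{-1/(m+1)}=2^kh_2^2,\qquad h_3^{-1/m}\asymp2^kh_3^4,$$
respectively. The sample-size condition of Lemma 2 holds for large $c_4$, and we check its diameter condition below. Each block is fresh, so the lemma applies conditionally on the past. Every step will fail with probability at most $T^{-2}$, and there are at most $T$ steps.

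Let $M$ be the true market and $\widetilde M$ the selected survivor. Write $\pi=\pi_M$, $e_k=\|\widehat\pi_k-\pi\|\lesssim\eta$, and $\Delta=\log q_{\widetilde M}-\log q_M$. In the demand step, the keys determine the predictor to within $O(h_1)$. Thus $\|\Delta(\cdot,\bar\pi)\|\lesssim h_1$. By (A1), for $p$ within $O(\eta)$ of $\pi(x)$,
$$\partial_p\Delta(x,p)=\widetilde K(\widehat\pi_k-\pi)+(K-\widetilde K)(p-\pi),\qquad \widetilde K\asymp1,\quad|K-\widetilde K|\lesssim\eta.\tag{A8}$$

*Case $V>D$.* A ball of radius $h_0/2$ centered on the true frontier has probability $\gtrsim h_0^2$. A union bound over $O(1/h_0)$ such balls shows that $M$ passes the frontier step with probability at least $1-T^{-2}$. If two markets pass, each Lipschitz frontier lies at most $O(h_0)$ above the other. Their frontiers thus differ by $O(h_0)$.

Take survivors $M_1,M_2$ in one cell of the top step, and a report $x\in\Omega^+$. By (A4), $\xi_{M_1}(x)\in[2w_1-1,\,1+O(h_0)]$. So $s_1(x)$ is within $O(h_0)$ of $E_{M_1}$. Applying (A4) and (A2) to $M_1,M_2$ gives
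$$|\xi_{M_1}(x)-\xi_{M_2}(x)|\lesssim h_0+h_2\lesssim h_2.$$
The diameter condition follows, and Lemma 2 gives $\|\Delta(\cdot,\bar\pi)\mathbb I_{\Omega^+}\|\lesssim h_2$.

A bounded Lipschitz function on the planar report region satisfies $\|f\|_\infty^4\lesssim\|f\|^2$, and hence $\|f^2\|\lesssim\|f\|^{3/2}$. Integrating (A8) from $\pi$ to $\bar\pi$ therefore gives
$$\|\Delta_0-\Delta(\cdot,\bar\pi)\|\lesssim(e_k+e_{k-1})^{3/2}.$$
Since $m\ge3$, we have $h_1\le h_2^{m/(m+1)}$ and $3m/(2m+2)\ge9/8$. Theorem 1 yields
$$e_k\le C2^{-km/(2m+3)}+C(e_k+e_{k-1})^{9/8}.$$
For small $\eta$, this implies $e_k\le C'2^{-km/(2m+3)}+e_{k-1}/2$. Induction proves the claim.

*Case $V\le D$.* The slope predictor equals $h_3\,\partial_pq_M(x,\bar\pi)+O(h_3^2)$. For $M_1,M_2$ in one cell, put $z_j=\bar\pi-\lambda_j\xi_{M_j}$ and $q_j=S_j(z_j)$. Since $-S_1'\asymp1$,
$$|z_1-z_2|\lesssim|q_1-q_2|+h_3,\qquad\text{and so}\qquad |S_1'(z_1)-S_2'(z_2)|\lesssim|q_1-q_2|+h_3.$$
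Both markets survived the demand step, so $\|q_1-q_2\|\lesssim h_1\lesssim h_3$. The cells therefore have diameter $O(h_3^2)$. By Lemma 2, the survivor matches both $q_M$ and $\partial_pq_M$ at $\bar\pi$ to within $O(h_3)$ in norm. Thus $\|\partial_p\Delta(\cdot,\bar\pi)\|\lesssim h_3$. Equation (A8) gives $e_k\le Ch_3+e_{k-1}/2$, and induction applies again.

*Full verification.* Under uniform prices, $\mathbb E[By\mid x]=u$, and the population Gram matrix is uniformly nonsingular. By Hoeffding's inequality, the initial estimate is within $T^{-1/4}$ of $\theta$ with probability at least $1-T^{-2}$. All retained markets then have $|\delta\lambda|\lesssim T^{-1/4}$.

Since $\kappa=0$, the keys $(w,\lambda,S)$ determine the predictor to within $O(h_2)$. Hence $\|\Delta(\cdot,\bar\pi)\|\lesssim h_2$. Put $\varepsilon=h_2+\|\Delta_0\|$. The argument of Step 1 in Appendix A.2 gives $|\delta w|\lesssim\varepsilon$, and (A2) gives $\int_{-1}^1(1-|\xi|)\Gamma^2\lesssim\varepsilon^2$. Apply Step 3 on $[0,1]$ and, after reflection, on $[-1,0]$. Step 5 then gives $e_k\lesssim\varepsilon^{m/(m+1)}+T^{-1/4}$. The recursion of the first case finishes the proof. $\square$

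## B. Proofs of Regret Guarantees

### B.1 Upper Bounds in Theorem 3 and Corollary 1

The expected regret of episode $k$ is $O(n_k\mathbb Ee_{k-1}^2)$, plus $O(n_kh_3^2)$ if the slope step is used. For $\vartheta<1/2$,
$$\sum_{2^k\le T}n_k2^{-2k\vartheta}\lesssim T^{1-2\vartheta}\log T.$$
Theorem 2 gives the upper bounds in Parts 1 and 2. Under full verification, the initial periods and the error $T^{-1/4}$ add $O(\sqrt T\log T)$.

For Corollary 1, give each point of $\mathcal C$ a radius for which the upper bound holds. Cover $\mathcal C$ by finitely many of the corresponding half-radius neighborhoods. Consider the map sending $(\theta,F)$ to the function $1-F(p-u)$ of true features and price. It is continuous into $L^2$. It is also injective, because its integral over $p\in[0,B]$ equals $u$. Its inverse is therefore uniformly continuous on the image of $\mathcal C$.

Run $O(\log T)$ blind periods with uniform prices, and screen these functions with a small constant tolerance. By Lemma 2, with probability at least $1-T^{-2}$, any survivor is within the smallest half-radius of the truth. Choose a half-radius neighborhood containing the survivor and run FACE on the full neighborhood, which contains the truth. $\square$

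### B.2 A Testing Lemma

Let $M_\sigma\in\mathcal M_\eta$, $\sigma\in\{-1,1\}^N$, share one law $\nu$ of the observed profile in personalized periods. Write $\sigma^i$ for $\sigma$ with coordinate $i$ reversed. Condition on the history, the seller's random seed, and the current $x_{\mathrm V}$. Let $\mathrm{reg}$ be the conditional regret of this period under $M_\sigma$. Let $\mathsf h_i^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, where $P$ and $Q$ are the conditional laws of $(x_{\mathrm R},y)$ under $M_\sigma$ and $M_{\sigma^i}$.

**Lemma 3.** Suppose $T\tau^4\lesssim N$. Suppose that, for fixed disjoint sets $\mathcal X_i$, every $\sigma$, and every history,
$$\sum_i\mathsf h_i^2\lesssim\rho^2\Big(\tau^2\,\mathrm{reg}+\frac NT\Big),\qquad \int_{\mathcal X_i}(\pi_\sigma-\pi_{\sigma^i})^2d\nu\gtrsim\frac{\rho^2\tau^2}N,\tag{B1}$$
with constants free of $\rho$. If $\rho>0$ is a sufficiently small constant, every policy has regret $\gtrsim T\tau^2$ in some $M_\sigma$.

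The proof is in Appendix C. In the rest of this section, unmarked quantities refer to the reference market with uniform features. For a smooth $f$ supported in $\operatorname{int}I$, we perturb the noise by
$$S_f(Z(r))=S(Z(r))\{1+f(r)\},\qquad S_f=S\ \text{ off }Z(I).\tag{B2}$$
This preserves the mean exactly when $\int S(Z)fZ'\,dr=0$.

### B.3 Lower Bounds in Parts 1 and 2 of Theorem 3

*Step 1: the chain.* For Part 2, set $\ell=0$ and $\gamma=m+1$, and pick any $s_0\in(\bar s,1)$. For Part 1, set $\ell=m$ and $\gamma=2m$, and use (2) to pick $s_0\in(\bar s,2w-1)$.

Put $s_j=\psi^{-1}(s_{j-1})$. By Assumption 3, $s_0>1-1/m$, and each step decreases the index by a positive amount of at most $1/m$. Hence $s_0,\dots,s_{\ell-1}$ lie in $H=(1-2w,2w-1)$. Choose a small closed interval $U_0\subset(\bar s,1)$ around $s_0$ such that the intervals $U_j=\psi^{-j}(U_0)$, $j\le\ell$, are disjoint and $U_0,\dots,U_{\ell-1}\subset H$.

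Split $U_\ell$ into $N=\lceil T^{1/(2\gamma+1)}\rceil$ equal cells $U_{\ell,i}=[r_i,r_i+h]$, and put $U_{j,i}=\psi^{\ell-j}(U_{\ell,i})$. Write $\omega_j=\rho h^{m+1+2j}$. Starting from the bottom of the chain, define
$$f_{\ell,i}(r)=\omega_\ell\,\varphi_i\Big(\frac{r-r_i}h\Big),\qquad f_{j-1,i}(\psi(r))=\frac{\kappa\,(G^2f_{j,i}')'(r)}{G(\psi(r))}.\tag{B3}$$
Here $\varphi_i$ is a unit vector in a fixed two-dimensional subspace of $C_c^\infty(0,1)$. We choose it so that $\sum_jf_{j,i}$ satisfies the single linear constraint following (B2).

The function $f_{j,i}$ is supported inside $U_{j,i}$, and its derivative of each fixed order $n$ is $O(\omega_jh^{-n})$. The leading term at the top of the chain is
$$f_{0,i}'(\psi^\ell(r))=\rho h^m\Big\{c(r)\,\varphi_i^{(2\ell+1)}\Big(\frac{r-r_i}h\Big)+O(h)\Big\},\qquad c\asymp1.$$
A nonzero compactly supported smooth function has no identically zero derivative. By compactness of the unit circle,
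$$\int(f_{0,i}')^2\asymp\rho^2h^{2m+1}.\tag{B4}$$

Let $f=\sum_{i,j}\sigma_if_{j,i}$, put $S_\sigma=S_f$, and keep $\theta$ fixed. The perturbation has $C^{m,1}$ norm $O(\rho)$ and $C^3$ norm $O(h)$. It is supported where the density is bounded below. For small $\rho$ and large $T$, the new noise law therefore satisfies Assumption 1 and lies within $\eta$ of the reference.

*Step 2: optimal prices.* Define
$$P(r)=-\frac1{L_\sigma'(Z(r))}=\Big\{\frac1G-\frac{f'}{(1+f)Z'}\Big\}^{-1},\qquad \Xi(r)=r+\frac{P(r)-G(r)}\lambda .$$
Since $P-\lambda\Xi=Z$, the first-order condition gives $G_\sigma(\Xi(r))=P(r)$. On $U_{j,i}$,
$$\Xi-r=O(\omega_j/h),\qquad \Xi'-1=O(\omega_j/h^2),\qquad \Xi''=O(\omega_j/h^3).$$
The map $\Xi$ is the identity off the cells and near their endpoints, so it is a diffeomorphism of each cell. Hence $\delta G=G_\sigma-G$ vanishes off the cells, and on $U_{j,i}$ it depends only on $\sigma_i$.

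Expanding $P-G(\Xi)$ and using $Z'=G'-\lambda$ gives
$$\delta G(\Xi(r))=-G^2f'/\lambda+R(r,f,f'),$$
where $R$ is smooth and vanishes to second order at $(f,f')=0$. Differentiating and changing variables yields, on $U_j$,
$$\delta G=-\frac{G^2f'}\lambda+O\Big(\frac{\omega_j^2}{h^3}\Big),\qquad \delta G'=-\frac{(G^2f')'}\lambda+O\Big(\frac{\omega_j^2}{h^4}\Big),\qquad \delta G''=O\Big(\frac{\omega_j}{h^3}\Big).\tag{B5}$$
No reported index lies in $U_0$. On the range of reported indices we therefore have
$$|\psi_\sigma-\psi|\lesssim\rho h^{m+1},\qquad|\psi_\sigma'-\psi'|\lesssim\rho h^m.\tag{B6}$$

*Step 3: identical reports.* Let $\nu$ be the reference law of reports. Define $\mu_\sigma$ as the law of $(x_{\mathrm V},d_\sigma(x))$ for $x\sim\nu$. In the coordinates $(x_{\mathrm V},\xi)$, this transports the uniform law by $\xi\mapsto\psi_\sigma(\psi^{-1}(\xi))$.

This map sends each cell of $U_0,\dots,U_{\ell-1}$ onto itself and fixes the rest of $[-1,1]$. Those cells lie in $H$, and every $\xi\in H$ is feasible for every $x_{\mathrm V}\in[-1,1]$. So $\mu_\sigma$ is supported on the same square. By (B6), its density is $\frac14+O(\rho h^m)$. Thus $M_\sigma\in\mathcal M_\eta$, and its reports have law exactly $\nu$.

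*Step 4: purchases in personalized periods.* Fix a report with index $s$, and put $\xi=\psi(s)$. By (B2), (B5) and (B6),
$$\log\frac{q_\sigma(x,G(\xi))}{q(x,G(\xi))}=f(\xi)+\frac{\lambda\{\psi_\sigma(s)-\xi\}}{G(\xi)}+O(\rho h^{2m})=f(\xi)-\frac{\kappa(G^2f')'(s)}{G(\xi)}+O(\rho h^{2m}).$$
If $s\in U_1\cup\dots\cup U_\ell$, the two main terms cancel by (B3). Otherwise, the second vanishes and the first is $O(\omega_\ell)$. The whole expression is therefore $O(\rho h^\gamma)$.

For $p$ in a fixed neighborhood of $G(\xi)$, the derivative of $q_\sigma-q$ in $p$ is $O(\rho h^m)$, and both probabilities stay away from $0$ and $1$. For other prices, note that $S\in C^{1,1}(\mathbb R)$, because the density vanishes at the endpoints. A nonnegative $C^{1,1}$ function $\chi$ on $\mathbb R$ satisfies $(\chi')^2\le2\|\chi''\|_\infty\chi$. So $\sqrt S$ and $\sqrt{1-S}$ are Lipschitz, and the Hellinger distance between the two purchase laws is $O(\rho h^{m+1})$ at every price. Combining the two ranges, this distance is
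$$\lesssim\rho\{h^m|p-\pi(x)|+h^\gamma\}.$$

Reversing $\sigma_i$ changes $q_\sigma(x,p)$ only if $s$ lies inside a cell with second index $i$, or $p-\lambda\psi_\sigma(s)$ lies inside the image of such a cell under $Z$. At most two values of $i$ qualify. Also, $|\pi_\sigma-\pi|\lesssim h^m$. The triangle inequality and the quadratic revenue loss give
$$\sum_i\mathsf h_i^2\lesssim\rho^2(h^{2m}\,\mathrm{reg}+h^{2\gamma}).\tag{B7}$$

*Step 5: blind periods.* Reversing $\sigma_i$ changes the conditional density of $x^0_{\mathrm R}$ by $O(\rho h^m)$ on a set of length $O(h)$. Given the true features and the price, at most one reversal changes the purchase law, by $O(\rho h^{m+1})$ in Hellinger distance. Hence $\sum_i\mathsf h_i^2\lesssim\rho^2h^{2m}$. A blind period has $\mathrm{reg}\gtrsim1$, so (B7) holds again.

*Step 6: separation.* Let $\mathcal X_i=\{x:\xi(x)\in U_{0,i}\}$. On this set, (B5) and (B6) give
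$$\pi_\sigma(x)=G(\xi)-\sigma_iG(\xi)^2f_{0,i}'(\xi)/\lambda+O(\rho h^{m+1}).$$
The density of $\xi$ is bounded below on $U_0$. So (B4) gives the second condition of (B1) with $\tau=h^m$. Since $h^{4m}\le h^{2\gamma}\asymp N/T$, we have $T\tau^4\lesssim N$, and (B7) gives the first condition. Lemma 3 yields regret
$$\gtrsim Th^{2m}\asymp T^{1-2m/(2\gamma+1)}.$$
This equals $T^{(2m+1)/(4m+1)}$ for $\gamma=2m$ and $T^{3/(2m+3)}$ for $\gamma=m+1$. $\square$

### B.4 Lower Bound in Part 3 of Theorem 3

Under full verification, all periods may be regarded as personalized. Take $N=1$, $\tau=T^{-1/4}$, and uniform features. Let $f_*(r)=-r/G(r)$ on $[-1,1]$. Extend it smoothly, with support in $\operatorname{int}I$, so that it satisfies the constraint following (B2). Keep $\alpha$ and $w$ fixed, and set
$$\lambda_\sigma=\lambda+\sigma\rho\tau,\qquad S_\sigma=S_{\sigma\rho\tau f_*}.$$
These markets lie in $\mathcal M_\eta$ for large $T$.

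The function $\Gamma$ comparing $M_\sigma$ with the reference is smooth in $(\xi,\sigma\rho\tau)$. Its first-order term is $\sigma\rho\tau\{f_*(\xi)+\xi/G(\xi)\}=0$. Hence $\|\Gamma\|_{C^1[-1,1]}\lesssim\rho^2\tau^2$, and (A3) gives $\sigma(G_\sigma-G)\asymp\rho\tau$.

As in Step 4 above, the Hellinger distance between purchase laws is $\lesssim\rho\{\tau|p-\pi(x)|+\tau^2\}$. Thus (B1) holds with $\mathcal X_1=[-1,1]^2$. Lemma 3 gives regret $\gtrsim\sqrt T$. $\square$

## C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

Split $[0,l]$ into equal intervals of length $h\asymp\varepsilon^{1/(m+1)}$. On each interval, Taylor's theorem gives a polynomial $P$ of degree at most $m$ with
$$|f-P|\lesssim h^{m+1}+\tau h,\qquad|f'-P'|\lesssim h^m+\tau.$$
For $z=(j+r)h$ with $r\in[0,1]$, the weight $z/\{(j+1)h\}$ lies between $r$ and $1$. Equivalence of norms on polynomials therefore gives $\int z(P')^2\lesssim h^{-2}\int zP^2$ on each interval, uniformly in $j$. Summing yields $\int z(f')^2\lesssim\varepsilon^2/h^2+h^{2m}+\tau^2$. $\square$

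### C.2 Proof of Lemma 2

Let $Y$ be the response and $f^*=\mathbb E[Y\mid x]$ the true predictor. For a representative $f$, put $e=\|f-f^*\|$ and $W=(Y-f)^2-(Y-f^*)^2$. Responses and predictors are bounded by one, so $\mathbb EW=e^2$, $|W|\le4$, and $\mathbb EW^2\le16e^2$. By Bernstein's inequality and a union bound, with probability at least $1-T^{-2}$ all sample means satisfy
$$|\overline W-e^2|\le e^2/2+22\epsilon^2.$$
All means are then at least $-22\epsilon^2$, while that of the true cell is at most $23.5\epsilon^2$. The true cell survives. Every surviving representative has $\overline W\le69.5\epsilon^2$, so $e\le14\epsilon$. Adding the cell diameter proves the claim. $\square$

### C.3 Proof of Lemma 3

We may assume that the regret is at most $T\tau^2$ in every $M_\sigma$. Let $\mathbb P_\sigma$ be the law of the whole interaction, including the seed. Put $\mathcal I_{\sigma,i}=\mathbb E_\sigma\sum_t\mathsf h_{i,t}^2$. By (B1), its average over $(\sigma,i)$ is $\lesssim\rho^2(T\tau^4+N)/N\lesssim\rho^2$.

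For any laws $P$ and $Q$, with $\bar P=(P+Q)/2$,
$$\mathrm{KL}(P\,\|\,\bar P)\le\chi^2(P\,\|\,\bar P)\le\int(\sqrt{dP}-\sqrt{dQ})^2.$$
Compare $\mathbb P_\sigma$ and $\mathbb P_{\sigma^i}$ with the process whose conditional laws are these midpoints. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\le\sqrt{\mathcal I_{\sigma,i}/2}+\sqrt{\mathcal I_{\sigma^i,i}/2}.$$
For small $\rho$, Jensen's inequality bounds the average total variation distance by $1/2$.

Let $\widehat p_t(x)$ be the price the policy would post for profile $x$ in period $t$. Set it to zero where the policy would announce a blind period. Since blind periods cost a constant, the regret of period $t$ is $\gtrsim\mathbb E_\sigma\int(\widehat p_t-\pi_\sigma)^2d\nu$. Moreover,
$$\int_{\mathcal X_i}\big\{(\widehat p_t-\pi_\sigma)^2+(\widehat p_t-\pi_{\sigma^i})^2\big\}d\nu\ge\frac12\int_{\mathcal X_i}(\pi_\sigma-\pi_{\sigma^i})^2d\nu\gtrsim\frac{\rho^2\tau^2}N.$$
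Integrate against $\min(\mathbb P_\sigma,\mathbb P_{\sigma^i})$, whose mass is $1-\mathrm{TV}$. Averaging over $\sigma$ and summing over $i$ and $t$ gives average regret $\gtrsim\rho^2T\tau^2$. $\square$
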